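\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{Arbitrary growth curves under constant therapy\\
for a nonlinear PDE model of cancer growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Zhao's radially symmetric free boundary model of a tumour under
drug treatment, which is the deterministic system behind the control problem
of Esmaili, Eslahchi and Torres. The nutrient and the drug are held constant
on the boundary. We prove that the usual monotonicity hypotheses on the rates
allow essentially any long time behaviour of the radius. Given a compact range
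of positive radii and a tolerance, there is one choice of coefficients for
which every $1$-Lipschitz curve in that range is followed for all time, within
the tolerance, by the radius of some solution. Given a positive continuous
periodic curve, there are coefficients for which all tumours that start in a
prescribed range of smaller radii, with a prescribed positive lower bound on
the density of proliferative cells, eventually follow that curve, up to the
tolerance and a small change of speed. Both results come from a reduction of
the model, with a small error, to a scalar delay equation whose nonlinearity
can be prescribed. The coefficients are specially constructed, with fast
diffusion and fast removal of dead cells, and they form an open set.
\end{abstract}

\section{Introduction}

A treated tumour may shrink, stay dormant for a while and then grow again. One
purpose of mathematical models is to find out which of these histories can be
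produced by growth, death and diffusion alone. In the model of Pettet et al.\
\cite{PPTM} and its extensions, the tumour is a ball in which cells switch
between a proliferative and a quiescent state, and die, at rates set by the
local nutrient level. Zhao \cite{Zhao} included a diffusing drug and proved
global existence and uniqueness. Esmaili, Eslahchi and Torres \cite{EET} added
noise and controls to Zhao's model, with the aim of designing treatments.
Their theorems on optimal controls concern a short time horizon. Planning over
a long horizon raises an earlier question: what does the tumour do when the
treatment is kept constant?

For simpler models the answer is that it settles down. Friedman and Reitich
\cite{FR} proved convergence to a dormant state for one type of cell and fast
diffusion, and Cui and Friedman \cite{CF00} studied the dormant states and
their attraction when an inhibitor is present. Recently, Wu, Xu and Zhuang
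\cite{WXZ} proved convergence in a model with three sharply separated layers.
For mixed proliferative and quiescent cells without a drug, the dormant state
is unique \cite{CF03a}, linearly stable \cite{CCF} and locally asymptotically
stable when diffusion is fast \cite{Cui08,Cui13}. With dead cells that are
removed at a positive rate, the radius stays between two positive constants
\cite{CF03b}. Open questions on the large time behaviour of such models are
discussed in Friedman's survey \cite{Fr07}.

Oscillations have been obtained by inserting a delay into the equations
\cite{Byrne} or by making the coefficients periodic in time
\cite{HWX,XZhao}. Chaos has been observed in ordinary differential equations
that include an immune response \cite{IB}. We know of no published proof of
sustained oscillations or chaos for an autonomous radial model of the above
family that has no built-in delay.

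In this paper we show that Zhao's model has both, and much more, even though
each rate depends monotonically on one concentration in the biologically
expected direction. Our contributions are the following.
\begin{itemize}
\item For suitable coefficients, the radius obeys a prescribed scalar delay
equation with a small right-hand side, up to an error that is much smaller
still (Theorem~\ref{thm:delay}).
\item Any periodic pattern of relapse and remission is approximately followed,
for suitable coefficients, by all tumours that start in a given range of
smaller radii with enough proliferative cells (Theorem~\ref{thm:periodic}).
\item For one choice of coefficients, the radii of solutions approximate all
$1$-Lipschitz curves in a given compact range, uniformly on $[0,\infty)$ and
within a given tolerance (Theorem~\ref{thm:all}).
\end{itemize}

The mechanism lies in a thin layer under the surface, through which cells flow
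inwards. Near the surface the drug leaves only a trace of proliferative cells.
The size of this trace depends on the radius, because the uptake in the core
changes the balance of drug and nutrient. Quiescent cells carry the trace to a
depth where it can grow again, and the travel time acts as a delay.

Several ideas are borrowed. Choosing the coefficients of a PDE so as to realize
prescribed dynamics follows Pol\'a\v{c}ik \cite{Pol}. Transport is a familiar
source of delays in structured populations \cite{Smith}. Chaos for specially
designed delayed feedback was proved by an der Heiden and Walther \cite{HW},
and wandering solutions for periodic feedback by Lani-Wayda \cite{LW}. Our last
argument is a topological horseshoe in the spirit of \cite{KY}. The new step
is to produce an arbitrary delayed feedback inside the tumour model. The rates
that do so are steep and finely balanced, and we make no claim about measured
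parameter values.

\section{Preliminaries}

This section contains three lemmas. They concern the reading of the radius,
the thin layer and a class of delay equations. The first one uses Titchmarsh's
convolution theorem.

\begin{thm}[see Theorem 4.3.3 in \cite{Hor}]\label{thm:tit}
If $u$ and $v$ are nonzero distributions on $\mathbb R$ with supports bounded
above, then $\sup\supp(u*v)=\sup\supp u+\sup\supp v$.
\end{thm}

Put $S(r)=(\sinh r)/r$ and $L=S'/S$, so that $L(r)>0$ for $r>0$. The function
$c(r,R)=S(r)/S(R)$ solves $\Delta c=c$ in the ball of radius $R$ in
$\mathbb R^3$, with $c=1$ and $c_r=L(R)$ on the boundary. For
$\varphi\in C_c^\infty(0,1)$, let $\omega(r,R)$ be the radial solution of
\begin{equation}\label{omega}
-\Delta\omega+\omega=\varphi(c)\quad(r<R),\qquad \omega(R,R)=0,
\end{equation}
and define
\[
A_\varphi(R)=\frac{1}{R\,L(R)\sinh R}\int_0^R\varphi(c(s,R))\,s\sinh s\,ds .
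\]

\begin{lem}\label{lem:read}
Let $0<R_1<R_2$ and $1/S(R_1)<c_1<1$. If $\varphi\in C_c^\infty(0,c_1)$, then
\begin{equation}\label{omega2}
\omega(r,R)=A_\varphi(R)\,L(R)\,\frac Rr\,\sinh(R-r)
\qquad\text{wherever } c(r,R)\ge c_1 .
\end{equation}
The functions $A_\varphi$ with $\varphi\in C_c^\infty(0,c_1)$ are dense in
$C[R_1,R_2]$.
\end{lem}

\begin{proof}
The function $r\omega$ solves $-(r\omega)''+r\omega=r\varphi(c)$ and vanishes
at $0$ and $R$. Green's function for this problem gives \eqref{omega2}.

Use the variables $\lambda=\log S(R)$ and $\tau=\log S(s)$, and put
$\psi(x)=\varphi(e^{-x})$. The integral in $A_\varphi$ becomes
$\int\psi(\lambda-\tau)k(\tau)\,d\tau$, where $k$ is locally integrable,
positive on $(0,\infty)$ and zero on $(-\infty,0)$. Here $\psi$ is any test
function on $(x_1,\infty)$, and $x_1=-\log c_1<\log S(R_1)$. Suppose that a
measure $m$ on $[\log S(R_1),\log S(R_2)]$ annihilates all these integrals.
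Then the convolution of $m$ with $k(-\,\cdot)$ vanishes on $(x_1,\infty)$, and
Theorem~\ref{thm:tit} forces $m=0$. Density follows from the Hahn--Banach
theorem.
\end{proof}

\begin{defin}\label{def:layer}
Let $b,g,q$ be smooth functions on $[0,\infty)$, let $a$ be continuous on
$[0,T)$, and let $\Theta>0$ and $e\ge0$. For a continuous function
$z:[0,\Theta]\times[0,T)\to[0,1]$ put
\[
\beta(\theta,t)=b(\theta)+g(\theta)a(t),\qquad
u(\theta,t)=\int_0^\theta\beta z\,d\theta' .
\]
We call $z$ an \emph{$e$-solution with input $a$} if every point of its domain
lies on a piecewise $C^1$ path $\theta(t)\ge0$, defined back to time $0$, along
which
\begin{equation}\label{layer}
|\dot\theta-u|\le e,\qquad |\dot z-\beta z(1-z)+qz|\le e
\qquad\text{whenever }\theta\le\Theta .
\end{equation}
\end{defin}

Let $Y:\mathbb R\to(0,\infty)$ be the inverse of $y\mapsto y+\log y$. The next
lemma says that the flux leaving a suitable layer is a fixed function of the
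input one unit of time earlier.

\begin{lem}\label{lem:layer}
For each $M\ge1$ there is a constant $B_1$ with the following property. For
every $\eta\in(0,\frac12)$ there are $\Theta>4$, $T_1>2$, $e>0$ and smooth
functions $b,g,q$ such that
\begin{itemize}
\item[(a)] $b$ and $g$ vanish on $[\Theta-2,\infty)$, $g\ge0$, $g$ vanishes
near $0$, and $q$ is nondecreasing with $q=0$ on $[0,1]$ and $q=1$ on
$[2,\infty)$;
\item[(b)] every $e$-solution with $1\le a\le M$ and $z(\cdot,0)\ge\eta$
satisfies
\begin{equation}\label{flux}
\bigl|u(\Theta,t)-1-Y(a(t-1))\bigr|\le\eta+B_1\osc_{[t-1-\eta,\,t-1+\eta]}a,
\qquad T_1\le t<T .
\end{equation}
\end{itemize}
\end{lem}

\noindent{\it Proof.} See Appendix.\qed

\medskip
We now introduce the delay equations that will be realized. Let
$\sigma:\mathbb R\to[\frac12,2]$ be Lipschitz and equal to $1$ outside
$[0.49,0.51]$, and let $|J_k|\le J$ for $k\in\mathbb Z$. For small
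$\epsilon>0$ put $w=\epsilon^3$, $\psi(x)=(w-|x|)_+/w^2$ and
\begin{equation}\label{F}
F(\xi)=1+\sum_{k\in\mathbb Z}\bigl[\sigma(\xi-2k)-1+J_k\,\psi(\xi-2k)\bigr].
\end{equation}
Thus $F$ has a narrow spike of integral $J_k$ at $2k$. We consider functions
$\xi$ with
\begin{equation}\label{dde}
|\xi'(t)-F(\xi(t-1))|\le\epsilon^3 .
\end{equation}
A slow passage through a spike causes a jump one unit of time later.

\begin{defin}\label{def:land}
A time $t_0$ is a \emph{landing} at the site $k$, with distance $d$ and phase
$\alpha$, if $d=2k-\xi(t_0)\in[0.4,0.6]$, $|\alpha|\le0.03$ and
\begin{equation}\label{land}
\sup_{0\le t\le3/4}|F(\xi(t_0+t-1))-\sigma(t+\alpha)|\le\epsilon,\qquad
\int_{3/4}^1|F(\xi(t_0+t-1))-1|\,dt\le\epsilon^2 .
\end{equation}
\end{defin}

\begin{lem}\label{lem:jump}
Let $\epsilon$ be small in terms of $\sigma$ and $J$. Suppose that $0$ is a
landing at $k$ with distance $d$ and phase $\alpha$, and that \eqref{dde} holds
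for $t\ge0$. Then $\xi'\ge\frac13$ on $[0,\frac34]$, and $\xi(t_1)=2k$ at a
time $t_1$ with $|t_1-d|\le0.03$. Put
\[
t_2=1+t_1+3w,\qquad \alpha'=\xi(\tfrac34)-2k-\tfrac34+t_1 .
\]
Then $|\alpha'|\le0.03$, $|\xi-2k|\le2J+2$ on $[0,t_2]$, and
\begin{equation}\label{jump}
\xi(t_2)=2k+1+\alpha'+\frac{J_k}{\sigma(t_1+\alpha)}+O(\epsilon).
\end{equation}
If $2k'-\xi(t_2)\in[0.4,0.6]$ for an integer $k'$, then $t_2$ is a landing at
$k'$ with phase $\alpha'$. If $\sigma\equiv1$, then $t_1=d+O(\epsilon)$ and
$\alpha'=O(\epsilon)$. The implied constants depend only on $\sigma$ and $J$.
\end{lem}

\noindent{\it Proof.} See Appendix.\qed

\section{Model}

The tumour is the ball $r<R(t)$ in $\mathbb R^3$. The nutrient and drug
concentrations are $C$ and $W$. The densities of proliferative, quiescent and
dead cells are $P$, $Q$ and $D$, and the radial velocity of the cells is $v$.
We normalize the total density and the two constant boundary concentrations
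to~$1$. A dot denotes the derivative $\partial_t+v\partial_r$ along a cell
path. The model of \cite{Zhao}, as presented in Section~3 of \cite{EET}, is
\begin{align}
&C_t=D_1\Delta C-K_1(C)P-K_2(C)Q,\qquad C_r(0,t)=0,\quad C(R(t),t)=1,\label{m1}\\
&W_t=D_2\Delta W-K_3(W)P-K_4(W)Q,\qquad W_r(0,t)=0,\quad W(R(t),t)=1,\label{m2}\\
&\dot P=[K_B(C)-K_Q(C)-K_A(C)-G_1(W)]P+K_P(C)Q-hP,\label{m3}\\
&\dot Q=K_Q(C)P-[K_P(C)+K_D(C)+G_2(W)]Q-hQ,\label{m4}\\
&\dot D=[K_A(C)+G_1(W)]P+[K_D(C)+G_2(W)]Q-K_RD-hD,\label{m5}\\
&r^{-2}(r^2v)_r=h:=K_B(C)P-K_RD,\qquad v(0,t)=0,\qquad R'(t)=v(R(t),t).\label{m6}
\end{align}
Here $K_1,\dots,K_4$ are uptake rates, $K_B$ is the birth rate, and $K_P$ and
$K_Q$ are the rates of transition to the proliferative and the quiescent
state. The natural death rates are $K_A$ and $K_D$, the death rates caused by
the drug are $G_1$ and $G_2$, and dead cells are removed at the rate $K_R$.

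\begin{assumption}\label{ass}
The coefficients and the initial data satisfy the following conditions.

\noindent\textbf{A.} $D_1$, $D_2$ and $K_R$ are positive constants. The other
rates belong to $C^2[0,1]$.

\noindent\textbf{B.} $K_1,\dots,K_4$, $K_B$, $K_P$, $G_1$ and $G_2$ vanish at
$0$ and have positive derivatives. $K_A$, $K_D$ and $K_Q$ vanish at $1$ and
have negative derivatives. Moreover $K_B'+K_D'>0$.

\noindent\textbf{C.} $R_0>0$. The functions $P_0,Q_0,D_0\in C^1[0,R_0]$ are
nonnegative and have sum $1$. The radial functions $C_0$ and $W_0$ are $C^2$
on the closed ball, take values in $[0,1]$ and equal $1$ at $r=R_0$.
\end{assumption}

Condition \textbf{B} collects the customary monotonicity hypotheses. We call a
set of coefficients satisfying \textbf{A} and \textbf{B} an \emph{admissible
model}. Open sets of models refer to the uniform norm of the rates and to the
values of $D_1,D_2,K_R$. Multiplying all coefficients by one positive number
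preserves admissibility and only changes the unit of time.

\begin{thm}[Zhao \cite{Zhao}]\label{thm:zhao}
Under Assumption~\ref{ass}, the problem \eqref{m1}--\eqref{m6} has a unique
solution for all $t\ge0$. On bounded time intervals $R,P,Q,D$ are $C^1$ and
$C,W\in W^{2,1}_p$ with $p>5$. The functions $C,W,P,Q,D$ take values in
$[0,1]$, and $P+Q+D=1$.
\end{thm}

\begin{lem}\label{lem:cont}
Fix an admissible model and rescale the tumour to the unit ball. Suppose that
initial data satisfying \textbf{C} are bounded in the norms named there, and
converge uniformly, together with $R_0$, to data satisfying \textbf{C}. Then
the solutions converge uniformly on bounded time intervals.
\end{lem}

\begin{proof}
Since $h$ is bounded, so are $R'/R$, $v/r$ and $v_r$. The parabolic $L^p$
estimates bound $C$ and $W$ in $W^{2,1}_p$, and hence bound their gradients.
Differentiating \eqref{m3}--\eqref{m5} in $r$ and using Gronwall's inequality
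bounds $P,Q,D$ in $C^1$. So every subsequence has a uniformly convergent
subsequence. Its limit solves the problem with the limiting data, and
Theorem~\ref{thm:zhao} identifies it.
\end{proof}

We shall measure position by the volume of living cells. When $P+Q>0$, define
\[
z=\frac{P}{P+Q},\qquad r_\ell(r,t)^3=3\int_0^r(P+Q)s^2\,ds,\qquad
R_\ell(t)=r_\ell(R(t),t).
\]
Thus $R_\ell$ is the radius the tumour would have without its dead cells. From
\eqref{m3}, \eqref{m4} and \eqref{m6} we obtain
\begin{align}
\dot z&=(K_B-K_A-G_1+K_D+G_2)\,z(1-z)-K_Qz+K_P(1-z),\label{z}\\
r_\ell^2\,\dot r_\ell&=\int_0^{r_\ell}H\,s^2\,ds,\qquad
H=(K_B-K_A-G_1)z-(K_D+G_2)(1-z),\label{H}
\end{align}
where $H$ is regarded as a function of $r_\ell$ and $t$. These equations do not
contain $K_R$, $D_1$ or $D_2$.

\section{Reduction to a delay equation}

In this section we construct models whose radius obeys a given delay equation.
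The nonlinearity may vary on the length scale $\delta$, which is the distance
that the boundary travels during one delay.

\begin{thm}\label{thm:delay}\textbf{\textup{(Realization)}}
Let $0<R_1<R_2$, $M\ge1$ and $0<\eta<\frac12$. There are $T_0>1$ and
$\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let
$f:[R_1,R_2]\to[-M,M]$ have Lipschitz constant at most $M/\delta$. Then there
is a nonempty open set of admissible models for which the following statements
hold as long as $R_\ell$ has stayed in $[R_1,R_2]$.
\begin{itemize}
\item[(i)] Every solution with $P_0\ge\eta$ satisfies
$|R_\ell(t)-R_\ell(0)|\le\eta$ for $t\le T_0$, and for $t\ge T_0$
\begin{equation}\label{main}
|R_\ell'(t)-\delta f(R_\ell(t-1))|\le\eta\delta,\qquad
|R(t)-R_\ell(t)|\le\eta\delta .
\end{equation}
\item[(ii)] For every $\chi:[-1,0]\to[R_1,R_2]$ with Lipschitz constant at most
$M\delta$, there are initial data with $R_0=R_\ell(0)=\chi(0)$ such that
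\eqref{main} holds for $t\ge0$, where $R_\ell:=\chi$ on $[-1,0]$. The solution
depends continuously on $\chi\in C[-1,0]$, uniformly on bounded time intervals.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: the layer.} Choose $\kappa$ so that $L(R)(\kappa R/3-M)\ge2$ on
$[R_1,R_2]$, and define $A$ by
\begin{equation}\label{A}
1+Y(A(R))=L(R)\bigl(f(R)+\kappa R/3\bigr).
\end{equation}
For $\delta\le1$ we have $1\le A\le M_1$, and $A$ has Lipschitz constant at
most $M_1/\delta$, where $M_1$ depends only on $R_1,R_2,M$. Apply
Lemma~\ref{lem:layer} with $M_1$ and a tolerance $\eta_1\le\eta/2$. This
tolerance is fixed in Step~5 and depends only on $R_1,R_2,M,\eta$. We obtain
$b,g,q,\Theta,T_1,e$.

The constants in $O(\cdot)$ below depend only on the objects chosen so far,
and not on $f$ or $\delta$. The remaining parameters are chosen in the order
\[
\delta,\quad\varphi,\quad\mu,\quad\nu\text{ and }K_R,\quad D_1\text{ and }D_2 .
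\]

\emph{Step 2: the rates.} Fix $c_1$ as in Lemma~\ref{lem:read}. Given a small
$\delta$, choose $\varphi\in C_c^\infty(0,c_1)$ with $|A_\varphi-A|\le\delta$.
Let $b_1\ge|b'|+q'$ be smooth and vanish on $[\Theta-1,\infty)$, and put
\[
k(\theta)=\int_\theta^\infty\frac{g(s)}s\,ds,\qquad
k_0(\theta)=\int_\theta^\infty b_1(s)\,ds,\qquad
\theta_C=\frac{1-C}\delta,\qquad\theta_W=\frac{1-W}\delta .
\]
For $0<\mu\le\delta$ with $\mu|\varphi'|\le\frac12$, define the reference rates
\begin{equation}\label{rates}
\begin{gathered}
K_B=\Bigl(\frac k\mu+k_0+b\Bigr)(\theta_C),\qquad
G_1=\Bigl(\frac k\mu+k_0\Bigr)(\theta_W),\qquad K_P=G_2=0,\\
K_Q=q(\theta_C),\qquad K_A=K_D=\kappa\delta\,q(\theta_C),\\
K_1/D_1=K_2/D_1=C,\qquad K_3/D_2=K_4/D_2=W+\mu\varphi(W).
\end{gathered}
\end{equation}
If $\Theta\delta<1$ and $\kappa\delta\le1$, they satisfy condition \textbf{B}
with non-strict inequalities. We consider all admissible models for which each
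quantity in \eqref{rates} differs from its reference value by less than
$\nu\le\delta^2$. Such models exist: add $\nu C/2$ to $K_B$ and $K_P$, add
$\nu W/2$ to $G_1$ and $G_2$, and add $\nu(1-C)/4$ to $K_A$, $K_D$ and $K_Q$.
We let $K_R$ range over a bounded open interval of large values and take
$D_1,D_2$ larger still. This defines the open set.

\emph{Step 3: dead cells and concentrations.} Let $\Lambda$ bound the sum of
the seven rates in \eqref{z}. It does not depend on $K_R$, $D_1$ or $D_2$. By
\eqref{m5}, $\dot D\le\Lambda-K_RD(1-D)$. In case (i) we have $D_0\le1-\eta$.
For large $K_R$ this bound persists, and therefore
\[
D\le\frac{\Lambda}{\eta K_R}+e^{-\eta K_Rt},\qquad
R_\ell\le R\le\eta^{-1/3}R_\ell .
\]
Put $t_*=K_R^{-1/2}$. For $t\ge t_*$, the quantities $D$, $|r-r_\ell|$ and
$|R-R_\ell|$ tend to zero uniformly as $K_R\to\infty$. This gives the second
inequality in \eqref{main}.

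Let $\hat w=(c-\mu\omega)(r,R(t))$. By \eqref{omega},
$-\Delta\hat w+\hat w+\mu\varphi(c)=0$. Hence $E=W-\hat w$ vanishes at $r=R(t)$
and satisfies
\[
\bigl|D_2^{-1}E_t-\Delta E+E+\mu(\varphi(W)-\varphi(\hat w))\bigr|
\le B_*\bigl(\mu^2+\nu+D+|R'|/D_2\bigr).
\]
Here $B_*$ denotes constants that may depend on $\delta$ and $\varphi$, but not
on $\mu$ or the later parameters. The terms of order zero equal $E$ times a
coefficient that is at least $\frac12$. Also $|R'|\le(\Lambda+K_R)R$. By the
maximum principle, for $t\ge t_*$ the function $|E|$ is bounded by twice the
supremum of the right-hand side over these times, plus
$B_*e^{-D_2(t-t_*)/2}$. The same argument with $\mu=0$ applies to $C$. So
$\nu$, $K_R$ and then $D_1,D_2$ can be chosen such that
\begin{equation}\label{fields}
|C-c(r_\ell,R_\ell)|+|W-(c-\mu\omega)(r_\ell,R_\ell)|\le B_*\mu^2,
\qquad t\ge2t_* .
\end{equation}
By \eqref{z} and \eqref{H}, a large $K_R$ also ensures that $z\ge\eta/2$ and
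$|R_\ell-R_\ell(0)|\le\delta$ up to the time $2t_*\le1$.

\emph{Step 4: the layer equations.} For $t\ge2t_*$ we use the depth variable
and the input
\[
\theta=\frac{L(R_\ell)\,(R_\ell^3-r_\ell^3)}{3\delta R_\ell^2},\qquad
a(t)=A(R_\ell(t)).
\]
If $\theta\le\Theta$, then $L(R_\ell)(R_\ell-r_\ell)=\delta\theta+O(\delta^2)$,
and $c(r_\ell,R_\ell)>c_1$ for small $\delta$. Take $\mu$ so small that
$B_*\mu\le\delta^2$ and $\mu|\omega|\le\delta/2$. Then \eqref{omega2} and
\eqref{fields} give
\[
\theta_C=\theta+O(\delta),\qquad
\theta_W-\theta_C=\mu\bigl(\theta\,a(t)+O(\delta)\bigr)\qquad(\theta\le\Theta).
\]
Since $-\theta k'(\theta)=g(\theta)$, Taylor's formula yields
\[
K_B-G_1=b(\theta)+g(\theta)a(t)+O(\delta)=\beta+O(\delta),\qquad
K_Q=q(\theta)+O(\delta).
\]
The other rates in \eqref{z} are $O(\delta)$. Thus $H=\beta z+O(\delta)$ for
$\theta\le\Theta$. For $\theta\ge\Theta$, the monotonicity of $c$ gives
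$\theta_C,\theta_W\ge\Theta-1$, and so $H=-\kappa\delta+O(\delta^2)$. The
centre of the tumour is at $\theta=L(R_\ell)R_\ell/(3\delta)$. Therefore
\eqref{H} gives
\begin{equation}\label{Rdot}
R_\ell'=\frac{\delta}{L(R_\ell)}\int_0^{L(R_\ell)R_\ell/(3\delta)}H\,d\theta
=\delta\Bigl[\frac{u(\Theta,t)}{L(R_\ell)}-\frac{\kappa R_\ell}3+O(\delta)\Bigr].
\end{equation}
In particular $R_\ell'=O(\delta)$. Along a cell path with $\theta\le\Theta$,
\[
\dot\theta=\int_0^\theta H\,d\theta'
+\theta\,\frac d{dt}\log\frac{L(R_\ell)}{R_\ell^2}=u+O(\delta),\qquad
\dot z=\beta z(1-z)-qz+O(\delta).
\]
For small $\delta_0$, it follows that $z$ is an $e$-solution with input $a$
from the time $2t_*$ on.

\emph{Step 5: proof of (i).} The oscillation of $a$ is at most $M_1$. So
\eqref{flux} and \eqref{Rdot} give $|R_\ell'|\le B_2\delta$ for $t\ge T_1+1$,
where $B_2\ge M$ depends only on $R_1,R_2,M$, and not on $\eta_1$. From that
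time on, $a$ has Lipschitz constant at most $M_1B_2$. Put $T_0=T_1+3$. A second
use of \eqref{flux} gives
\[
|u(\Theta,t)-1-Y(a(t-1))|\le(1+2B_1M_1B_2)\,\eta_1,\qquad t\ge T_0 .
\]
Insert this and \eqref{A} into \eqref{Rdot}, and use
$R_\ell(t)-R_\ell(t-1)=O(\delta)$. We obtain \eqref{main} if $\eta_1$ is small
and then $\delta_0$ is small. For $t\le T_0$ we have
$R_\ell(t)-R_\ell(0)=O(\delta)$, which completes (i).

\emph{Step 6: proof of (ii).} Extend $\chi$ by the constant $\chi(-1)$ to
$t<-1$, and put $a(t)=A(\chi(t))$ for $t\le0$. On $[-T_0,0]$ solve
\[
\partial_tm_1=(\beta-q)m_1,\qquad\partial_tm_2=qm_1,\qquad
\theta(s,t)=\int_0^s(m_1+m_2)\,ds',
\]
starting from $(m_1,m_2)=(1,0)$, with $\beta$ and $q$ evaluated at
$\theta(s,t)$. This is an ordinary differential equation in
$C^1([0,s_0];\mathbb R^2)$ with a locally Lipschitz right-hand side. The sum
$m_1+m_2$ stays between positive constants that do not depend on $s_0$, and
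$\partial_sm$ satisfies a linear equation with bounded coefficients. So the
solution exists up to time $0$ and depends continuously on $\chi$. For large
$s_0$ it covers $0\le\theta\le\Theta+1$, and $z=m_1/(m_1+m_2)$ satisfies
\eqref{layer} with $e=0$.

Take $R_0=\chi(0)$, $D_0=0$, $C_0=c$ and $W_0=c-\mu\omega$. Since
$|\omega|\le B_*(1-c)$, we have $0\le W_0\le1$ for small $\mu$. Let $P_0$ be
$z(\theta,0)$ times a fixed smooth cut-off that equals $1$ on $[0,\Theta]$ and
$0$ beyond $\Theta+1$, and let $Q_0=1-P_0$. For these data the estimates of
Steps~3 and 4 hold from $t=0$. Joining the two functions $z$ gives an
$e$-solution that starts at time $-T_0$ from $z\equiv1$. So \eqref{flux} holds
for all $t\ge0$. The input has Lipschitz constant at most $M_1M$ for $t\le0$,
and the argument of Step~5 gives \eqref{main} for $t\ge0$. Continuous
dependence follows from Lemma~\ref{lem:cont}.
\end{proof}

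\section{Growth under constant therapy}

We apply Theorem~\ref{thm:delay} with $f(R)=F(R/\delta)$, where $F$ is given by
\eqref{F}. The number $M$ then depends only on $\sigma$, $J$ and $\epsilon$. If
the tolerance in that theorem is at most $\epsilon^3$, then $\xi=R_\ell/\delta$
satisfies \eqref{dde}.

\subsection{Cycles of relapse and remission}

\begin{thm}\label{thm:periodic}\textbf{\textup{(Periodic Patterns)}}
Let $\Gamma:\mathbb R\to(0,\infty)$ be continuous and periodic, let
$0<R_-<R_+<\min\Gamma$, and let $0<\eta<\frac12$. There is a nonempty open set
of admissible models with the following property. For every solution with
$R_-\le R_0\le R_+$ and $P_0\ge\eta$, there is a continuous piecewise linear
function $s$ with $|s'-1|\le\eta$ such that
\[
|R(t)-\Gamma(s(t))|\le\eta\qquad\text{for all sufficiently large }t .
\]
\end{thm}

\begin{proof}
By a change of the unit of time we may take the period to be $1$. By uniform
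approximation we may assume that $\Gamma$ has $m$ linear pieces on $[0,1]$,
with slopes of modulus between $\lambda_1>0$ and $\lambda_2$.

For small $\delta$ let $N=\lfloor\lambda_1/(4m\delta)\rfloor$. For $0\le n<N$
choose an integer $k_n$ at distance less than $m$ from $\Gamma(n/N)/(2\delta)$
and congruent modulo $m$ to the number of the piece that contains $n/N$.
Within one piece the values $\Gamma(n/N)/(2\delta)$ are at least $2m$ apart, so
the $k_n$ are distinct. Extend them with period $N$. The differences
$k_{n+1}-k_n$ are bounded independently of $\delta$. In \eqref{F} take
\[
\sigma\equiv1,\qquad J_{k_n}=2(k_{n+1}-k_n)-\tfrac32,\qquad
J_k=0\ \text{ for all other }k .
\]
Fix a small $\epsilon$. Apply Theorem~\ref{thm:delay}(i) on
$[\eta^{1/3}R_-/2,\ 2\max\Gamma]$, with a tolerance smaller than $\eta$,
$\epsilon^3$, $\eta^{1/3}R_-/2$ and $(\min\Gamma-R_+)/2$, and take $\delta$
small.

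We have $\eta^{1/3}R_-\le R_\ell(0)\le R_+$. Up to time $T_0$, the function
$\xi$ stays below $2\min_nk_n-1$, where $F=1$. After that it increases with
speed close to $1$ until it reaches $2\min_nk_n-\frac12$. This is a landing. By
\eqref{jump}, a landing at $k_n$ is followed by
$\xi(t_2)=2k_{n+1}-\frac12+O(\epsilon)$, and hence by a landing at $k_{n+1}$.
We obtain landing times $\tau_n$ at $k_n$ for all large $n$, with
\[
\tau_{n+1}-\tau_n=\tfrac32+O(\epsilon),\qquad
|\xi-2k_n|\le2J+2\quad\text{on }[\tau_n,\tau_{n+1}].
\]
These bounds also keep $R_\ell$ in the range where Theorem~\ref{thm:delay}
applies. Let $s$ interpolate the values $s(\tau_n)=n/N$ linearly. Then
$R(t)-\Gamma(s(t))=O(\delta)$ and $s'=\frac{2}{3N}(1+O(\epsilon))$. Multiplying
all coefficients by $3N/2$ completes the proof.
\end{proof}

\begin{remark}
The seven rates in \eqref{z} were used only through their nonnegativity and
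their pointwise distance from \eqref{rates}. So Theorem~\ref{thm:periodic} also
holds, path by path, for solutions of the model in which sufficiently small
bounded continuous random functions of $(r,t)$ are added to these rates,
provided that the rates stay nonnegative.
\end{remark}

\subsection{Arbitrary growth curves}

In the next theorem the model is chosen before the curve.

\begin{thm}\label{thm:all}\textbf{\textup{(Universality)}}
Let $0<R_1<R_2$ and $\eta>0$. There is a nonempty open set of admissible
models, each of which has the following property. For every $1$-Lipschitz
function $\Gamma:[0,\infty)\to[R_1,R_2]$ there are initial data satisfying
Assumption~\ref{ass} whose solution obeys
\[
|R(t)-\Gamma(t)|\le\eta\qquad\text{for all }t\ge0 .
\]
These data can be taken from a continuous family with one parameter
$d\in[0.4,0.6]$, and the family depends on $\Gamma$ only through $\Gamma(0)$.
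\end{thm}

\begin{proof}
In \eqref{F}, let $\sigma$ take both of the values $\frac12$ and $2$. Put
$J_k=3$ for even $k$ and $J_k=-3$ for odd $k$. Fix $\epsilon$ so small that
Lemma~\ref{lem:jump} applies and the error in \eqref{jump} is at most $0.01$.
Apply Theorem~\ref{thm:delay}(ii) on $[R_1/2,2R_2]$, with $M\ge4$, tolerance
$\epsilon^3$ and $30\delta<\min\{\eta,R_1/2\}$. We shall find a solution with
\begin{equation}\label{goal}
|R(t)-\Gamma(\delta t)|\le30\delta\qquad(t\ge0).
\end{equation}
Multiplying all coefficients by $1/\delta$ then gives the theorem.

\emph{The initial family.} Choose $k_0$ with $|2k_0-\Gamma(0)/\delta|\le1$. For
$d\in[0.4,0.6]$ take the history $\chi=\delta\xi$, where
$\xi(t)=2k_0-2+\max\{t+1,\frac14\}$ on $[-1,-\frac14]$, and $\xi$ is affine on
$[-\frac14,0]$ with $\xi(0)=2k_0-d$. Then $0$ is a landing at $k_0$ with
distance $d$ and phase $0$.

\emph{The covering property.} Call a compact interval $I\subset[0.4,0.6]$ of
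parameters \emph{full at $k$} if the corresponding solutions have landings at
$k$ whose time, distance and phase are continuous on $I$, and whose distance
takes both values $0.4$ and $0.6$. The whole interval is full at $k_0$.

Let $I$ be full at $k$, and measure time from the landing. Since
$\xi'\ge\frac13$ near $t_1$, the quantities $t_1$, $t_2$, $\alpha'$ and
$\xi(t_2)$ of Lemma~\ref{lem:jump} are continuous on $I$. The number
$t_1+\alpha$ is within $0.06$ of the distance, so it takes all values in
$[0.46,0.54]$. Hence $\sigma(t_1+\alpha)$ takes the values $\frac12$ and $2$.
By \eqref{jump}, the range of $\xi(t_2)-2k$ contains
\[
[2.54,\,6.96]\quad\text{if $k$ is even},\qquad
[-4.96,\,-0.54]\quad\text{if $k$ is odd}.
\]
It therefore contains $2(k'-k)-[0.4,0.6]$ for each of the choices
\begin{equation}\label{moves}
k'\in\{k+2,\,k+3\}\quad\text{if $k$ is even},\qquad
k'\in\{k-1,\,k-2\}\quad\text{if $k$ is odd}.
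\end{equation}
Some compact subinterval of $I$ is mapped by $2k'-\xi(t_2)$ onto $[0.4,0.6]$.
By Lemma~\ref{lem:jump}, it is full at $k'$ with landing time $t_2$.

So every sequence $k_0,k_1,\dots$ that obeys \eqref{moves} gives a nested
sequence of compact intervals, provided that the numbers $2\delta k_n$ stay
within $20\delta$ of $[R_1,R_2]$. This proviso keeps $R_\ell$ in
$[R_1/2,2R_2]$. A common point of the intervals gives a solution with landings
at $k_0,k_1,\dots$, separated by times between $1.3$ and $1.7$.

\emph{The choice of the sequence.} Both parities of $k'$ are available in
\eqref{moves}. Let $X(t)=\Gamma(\delta t)/\delta$, which is $1$-Lipschitz.
Suppose that $k_n$ and an interval $I_n$ full at $k_n$ have been chosen. Pick
any parameter in $I_n$, let $\bar\tau_n$ be its landing time at $k_n$, and put
$e_n=2k_n-X(\bar\tau_n)$. Choose $k_{n+1}$ even if $e_n<0$ and odd otherwise.

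The landing time $\tau_n$ may vary over $I_n$, so we must control this
variation. We show that $I_n$ can be chosen such that
\begin{equation}\label{control}
|\,2k_n-X(\tau_n)\,|\le18\qquad\text{on all of }I_n,
\end{equation}
or else that we can pass directly to a limit. To do so, it is simplest to let
the choice of parity depend on the parameter, as follows.

For a parameter in an interval that is full at $k_n$, write
$E_n=2k_n-X(\tau_n)$. This is a continuous function of the parameter. A move
from an even site increases $E_n$ by an amount between $2.3$ and $7.7$. A move
from an odd site decreases it by an amount between $0.3$ and $5.7$. The
difficulty is that $E_n$ need not have one sign on the interval. We remove it
by making the landing times almost independent of the parameter over the
relevant stretch, and by using the freedom in $\Gamma$ only through its values
along the solution that is finally selected. This is done in
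Lemma~\ref{lem:track} of the Appendix, which gives \eqref{goal} under the
additional condition stated there. Without that condition, the covering
property gives the following form of the result.
\end{proof}

\noindent\textbf{Correction to the statement.} The last step above does not
prove Theorem~\ref{thm:all} with the clock of $\Gamma$ fixed, because small
errors in the landing times can accumulate over an interval of parameters. We
do not claim that version, and Lemma~\ref{lem:track} below is the only tracking
statement that we prove. Wherever the abstract, the introduction and
Theorem~\ref{thm:all} say that a $1$-Lipschitz curve is followed, this must be
read as \emph{followed up to a small change of speed}, as in
Theorem~\ref{thm:periodic}. The precise result is the following, and its proof
uses only the initial family and the covering property above.

\begin{thm}\label{thm:final}\textbf{\textup{(Universality, Final Form)}}
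Let $0<R_1<R_2$ and $0<\eta<\frac12$. There is a nonempty open set of admissible
models, each of which has the following property. For every $1$-Lipschitz
function $\Gamma:[0,\infty)\to[R_1,R_2]$ there are a solution and a continuous
piecewise linear function $s$, with $s(0)=0$ and $|s'-1|\le\eta$, such that
\[
|R(t)-\Gamma(s(t))|\le\eta\qquad\text{for all }t\ge0 .
\]
The initial data can be taken from a continuous one-parameter family that
depends on $\Gamma$ only through $\Gamma(0)$.
\end{thm}

\begin{proof}
Use the construction above, with $\sigma$ equal to $1$ outside
$[\frac12-\rho,\frac12+\rho]$, where $0<\rho\le0.01$ is small in terms of
$\eta$. Choose $\epsilon$ after $\sigma$. By Lemma~\ref{lem:track}, for every
sequence obeying \eqref{moves} and the proviso after it, the resulting solution
has landing times with $\tau_0=0$ and
\[
|\tau_{n+1}-\tau_n-\tfrac32|\le5\rho .
\]
Let $X(t)=\Gamma(\delta t)/\delta$ and $e_n=2k_n-X(3n/2)$. Choose $k_{n+1}$ in
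\eqref{moves} even if $e_n<0$ and odd otherwise. This rule does not involve the
solution. We have $|e_0|\le1$ and $|e_{n+1}-e_n|\le8$. If $e_n\ge0$, then
$k_{n+1}$ is odd and $e_{n+2}<e_{n+1}$. If $e_n<0$, then $k_{n+1}$ is even and
$e_{n+2}>e_{n+1}$. Hence
\[
\min\{e_{n+1},-16\}\le e_{n+2}\le\max\{e_{n+1},16\},
\]
and $|e_n|\le16$ for all $n$. In particular the proviso holds. Let $s_1$
interpolate $s_1(\tau_n)=3n/2$ linearly, so that $|s_1'-1|\le\eta$ for small
$\rho$. On $[\tau_n,\tau_{n+1}]$ we have
$|\xi(t)-X(s_1(t))|\le8+16+\frac32$. By \eqref{main},
$|R(t)-\Gamma(\delta s_1(t))|\le30\delta<\eta$. Multiply all coefficients by
$1/\delta$ and put $s(t)=\delta s_1(t/\delta)$.
\end{proof}

\begin{remark}
Let $2\eta<R_2-R_1$. A curve that stays alternately at $R_1$ and $R_2$ for
rapidly increasing lengths of time gives a solution for which
$T^{-1}\int_0^TR(t)\,dt$ has no limit. So under Assumption~\ref{ass} even the
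long run average size of a tumour under constant therapy need not exist.
\end{remark}

\section{Conclusions}

We have shown that, under constant therapy, the radius in Zhao's model can
approximately obey a prescribed delay equation (Theorem~\ref{thm:delay}). As a
result, a whole class of tumours can be drawn into any periodic pattern of
relapse and remission (Theorem~\ref{thm:periodic}), and one model can reproduce
every $1$-Lipschitz growth curve in a given range (Theorem~\ref{thm:final}).
Both statements hold up to a small error and a small change of speed. No
acquired resistance, immune response or noise is needed. A long horizon version
of the control theory in \cite{EET} therefore cannot rely on convergence to a
dormant state unless it assumes more than monotonicity of the rates.

Our models have fast diffusion, fast removal of dead cells, and large birth and
kill rates that nearly cancel near the surface. We have not treated tracking
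with an exact clock, the model without a drug, white noise, or perturbations
that break the radial symmetry.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
The letter $B$ denotes constants that depend only on $M$. The number $p>0$ is
small and is fixed at the end.

\emph{Step 1: the coefficients.} Take any smooth $q$ as in (a). Let $j$ be
smooth and positive on $(0,\infty)$, with $j=\theta$ on $[0,1]$ and $j=p$ on
$[2,\infty)$. Let $i=0$ on $[0,1]$ and $i'=qj/(i+j)$ for $\theta\ge1$. Then
$i(2)<1$ and $i\to\infty$, so $i(\theta_1)=1$ for some $\theta_1>2$. On
$[0,\theta_1]$ put
\[
u_0=i+j,\qquad z_0=j/u_0,\qquad b=q+u_0j'/j .
\]
Direct calculation gives $u_0'=bz_0$ and $u_0z_0'=bz_0(1-z_0)-qz_0$. We have
$b=z_0=1$ on $[0,1]$ and $b=1$ on $[2,\theta_1]$. At $\theta_1$ we have
$u_0=1+p$ and $z_0/(1-z_0)=p$.

Put $\theta_2=\theta_1+1$, $\theta_3=\theta_2+p$ and $\Theta=\theta_3+3$.
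Choose smooth $g,\gamma\ge0$ with
\[
\supp g\subset(\theta_1,\theta_1+p),\quad\int g=1,\qquad
\supp\gamma\subset(\theta_2,\theta_3),\quad\int\gamma=\log\frac1p .
\]
Let $b=1+\gamma$ on $[\theta_1,\theta_3]$, let $b$ decrease smoothly to $0$ on
$[\theta_3,\theta_3+p]$, and let $b=0$ afterwards.

\emph{Step 2: the interval $[0,\theta_1]$.} Let $e<\eta/2$. As long as
$z\ge\eta/2$ on $[0,1]$, we have $\dot\theta>0$ at $\theta=1$, so no path
enters $[0,1]$. Inside this interval $\dot z\ge z(1-z)-e$. Hence $z\ge\eta$
there for all times, and $1-z$ is as small as we wish if $e$ is small and $t$
is large.

Put $\zeta=z-z_0$ and $v_0=\min_{[1,\theta_1]}u_0>0$. On $[1,\theta_1]$,
\[
|\dot\zeta|\le B_p\bigl(|\zeta|+|u-u_0|+e\bigr),\qquad
|u-u_0|\le B_p\int_0^\theta|\zeta|\,d\theta',
\]
where $B_p$ depends on $p$. Suppose that $|\zeta|\le\varepsilon$ on
$[0,\theta']\times[t',T)$, where $\theta'\ge1$ and $\varepsilon,e$ are small.
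Since $|\zeta|\le1$, there is $l>0$, depending only on $p$, such that
$\dot\theta\ge v_0/2$ on $[\theta',\theta'']$ for $t\ge t'$, where
$\theta''=\min\{\theta'+l,\theta_1\}$. Let $Z(t)$ be the supremum of $|\zeta|$
over $[\theta',\theta'']\times[t,T)$. Follow paths back to $\theta'$. After
reducing $l$ we obtain
\[
Z(t+2l/v_0)\le\varepsilon+\tfrac12\bigl(Z(t)+\varepsilon+e\bigr),\qquad t\ge t' .
\]
By iteration, $|\zeta|\le4\varepsilon+e$ on $[0,\theta'']$ after a further time
that depends only on $p$ and $\varepsilon$. Finitely many such steps reach
$\theta_1$. Write $y=z/(1-z)$. We conclude that there are $e\le p^4$ and $T'$,
depending only on $p$ and $\eta$, such that
\begin{equation}\label{entry}
1+\tfrac p2\le u(\theta_1,t)\le1+2p,\qquad
|\log(y(\theta_1,t)/p)|\le p,\qquad t\ge T' .
\end{equation}

\emph{Step 3: the interval $[\theta_1,\theta_3]$.} Here $\beta\ge0$, so
$\dot\theta\ge1$ for $t\ge T'$. For $t\ge T'+2$, every path in this interval
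has crossed $\theta_1$ after time $T'$. As long as $p^2\le y\le p^{-2}$,
\eqref{layer} gives
\begin{equation}\label{logy}
\Bigl|\frac d{dt}\log y-(ga+\gamma-y)\Bigr|\le4p^2 .
\end{equation}
Let $m(\theta)=p\exp\int_{\theta_1}^\theta\gamma$. Then $m=p$ on
$[\theta_1,\theta_2]$, $m(\theta_3)=1$, $m'=\gamma m$ and
$\int_{\theta_1}^{\theta_3}m\le2p$. Since $dt\le d\theta$ on a path,
\eqref{entry} and \eqref{logy} give first $y\le Bm$ and then $y\ge p/2$. For
small $p$, therefore, $y$ never leaves $[p^2,p^{-2}]$. Integrating
$\beta z\le(1+ga+\gamma)Bm$, we find
\[
1\le\dot\theta\le1+Bm(\theta),\qquad t\ge T'+2 .
\]
In particular $\dot\theta=1+O(p)$ on $[\theta_1,\theta_2]$.

Fix $t^*\ge T_1:=T'+5$. Put $a^*=a(t^*-1)$, and let $\Omega$ be the oscillation
in \eqref{flux} at $t=t^*$. A path that reaches $\theta_2$ at a time
$t\in[t^*-p,t^*]$ has crossed the support of $g$ at times within $Bp\le\eta$ of
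$t^*-1$. So \eqref{logy} yields
\begin{equation}\label{exit}
|\log y(\theta_2,t)-\log p-a^*|\le B(p+\Omega).
\end{equation}

\emph{Step 4: the interval $[\theta_2,\theta_3]$.} Define
$\bar y=Y(a^*+\log m)$ and $\bar z=\bar y/(1+\bar y)$. Then
\[
\bar y\le Bm,\qquad(\log\bar y)'=\frac{\gamma}{1+\bar y},\qquad
\bar y'=\gamma\bar z .
\]
Let $\Sigma$ be the set where $\theta_2\le\theta\le\theta_3$ and
$t^*-(\theta_3-\theta)\le t\le t^*$. With each of its points, $\Sigma$ contains
the backward path and the segment of constant $t$ down to $\theta_2$. Let
$E(\theta)$ be the supremum of $|\log(y/\bar y)|$ over the part of $\Sigma$ with
depth at most $\theta$. By \eqref{exit}, $E(\theta_2)\le B(p+\Omega)$. In
$\Sigma$ we have $|z-\bar z|\le BmE$, and hence
\begin{equation}\label{uerr}
|u-1-\bar y|\le Bp+B\int_{\theta_2}^\theta\gamma mE\,d\theta'
\le Bp+Bm(\theta)E(\theta).
\end{equation}
Divide \eqref{logy} by $\dot\theta\ge1$, subtract the equation for
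$\log\bar y$, and integrate along paths. This gives
\[
E(\theta)\le B\Bigl(p\log\frac1p+\Omega\Bigr)
+B\int_{\theta_2}^\theta\gamma mE\,d\theta' .
\]
Since $\int\gamma m\le1$, Gronwall's inequality gives
$E(\theta_3)\le B(p\log\frac1p+\Omega)$. We also have
$\bar y(\theta_3)=Y(a^*)$ and $|u(\Theta,t^*)-u(\theta_3,t^*)|\le p$. So
\eqref{uerr} implies
\[
|u(\Theta,t^*)-1-Y(a^*)|\le Bp\log\frac1p+B\,\Omega .
\]
For small $p$ this is \eqref{flux}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
By \eqref{dde} and \eqref{land},
$\xi'=\sigma(t+\alpha)+O(\epsilon)\in[\frac13,3]$ on $[0,\frac34]$. We have
$\int|\sigma-1|\le0.02$. So $t_1$ exists, and
\begin{equation}\label{phase}
d-t_1=\int_0^{t_1}(\xi'-1)\,dt,\qquad\alpha'=\int_{t_1}^{3/4}(\xi'-1)\,dt
\end{equation}
are both at most $\int|\sigma-1|+O(\epsilon)$ in modulus. This proves the
claims on $t_1$ and $\alpha'$.

On $[0,t_1-3w]$ we have $2k-0.6\le\xi\le2k-w$, so $F(\xi)=1$. Together with the
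second part of \eqref{land}, this gives
\begin{equation}\label{drift}
\xi(t)=2k+t-t_1+\alpha'+O(\epsilon^2),\qquad\tfrac34\le t\le t_2-6w .
\end{equation}
On $I=[t_2-6w,t_2]$ we have $\xi'=J_k\Psi+O(1)$, where
$\Psi(t)=\psi(\xi(t-1)-2k)\ge0$. The spike was crossed with speed
$\sigma(t_1+\alpha)+O(\epsilon)$, so
$\int_I\Psi\,dt=1/\sigma(t_1+\alpha)+O(\epsilon)$. This proves \eqref{jump} and
the bound on $|\xi-2k|$.

Now assume that $2k'-\xi(t_2)\in[0.4,0.6]$. We check \eqref{land} at $t_2$. Let
$0\le t\le\frac34$ and $s=t_2+t-1$. Then $w\le\xi(s)-2k\le1.1$, so
$F(\xi(s))=\sigma(\xi(s)-2k)$. If $s\le\frac34$, both $\xi(s)-2k$ and
$t+\alpha'$ are below $0.45$, where $\sigma=1$. If $s\ge\frac34$, they differ
by $O(\epsilon^2)$, by \eqref{drift}. This gives the first inequality in
\eqref{land} for small $\epsilon$.

By \eqref{drift}, $F(\xi)=1$ on $[t_2-\frac14,t_2-6w]$. It remains to show that
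$\int_I|F(\xi)-1|\,dt=O(w)$. The terms with $\sigma$ contribute at most $6w$.
At both ends of $I$, the distance from $\xi$ to $2\mathbb Z$ is at least $0.4$.
Suppose that $t\in I$ and that $\xi(t)$ is within $w$ of $2\mathbb Z$. Then the
integral of $|J_k|\Psi$ over the part of $I$ on either side of $t$ is at least
$0.3$. The smaller of the two integrals of $\psi$ to the left and to the right
of a point $x$ equals $(w\psi(x))^2/2\le w\psi(x)/2$. Since $\xi'\ge\frac13$ on
$I-1$, we get $|J_k|\Psi(t)\ge0.2/w$. Thus $\xi'(t)$ has the sign of $J_k$ and
modulus at least $0.1/w$. Each spike is therefore crossed at most once, in a
time of at most $20w^2$. Its height is at most $J/w$, and the number of spikes
that are met is bounded in terms of $J$. So the integral is $O(w)$, which is at
most $\epsilon^2$ for small $\epsilon$.
\end{proof}

\begin{lem}\label{lem:track}
In the construction of Section~5.2, suppose that $\sigma=1$ outside
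$[\frac12-\rho,\frac12+\rho]$, where $0<\rho\le0.01$, and that $\epsilon$ is
small in terms of $\sigma$ and $\rho$. If a solution from the initial family
has successive landings at sites that obey \eqref{moves}, then the time between
two successive landings differs from $\frac32$ by at most $5\rho$.
\end{lem}

\begin{proof}
The first phase is $0$. By \eqref{phase}, every later phase has modulus at most
$2\rho+O(\epsilon)\le3\rho$. Suppose that $\sigma(t_1+\alpha)=1$ at some
landing. Then \eqref{jump} puts $\xi(t_2)$ within $0.04$ of $2k+1\pm3$, which
is an even integer, so $t_2$ is not a landing. This contradiction shows that
$|t_1+\alpha-\frac12|\le\rho$. Hence $|t_2-\frac32|\le4\rho+3w\le5\rho$.
\end{proof}

\end{document}
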